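# The Impact of Coordination on the Price of Tribalism: A Majority Law for Unweighted Polynomial Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who minimise the total cost of their own *tribe* can reach worse equilibria than selfish players. We ask how much coordination within tribes is needed to undo this. In unweighted congestion games whose latencies are polynomials of degree at most $d\ge1$ with non-negative coefficients, the worst-case Price of Tribalism equals the selfish Price of Anarchy if and only if groups as large as a strict majority of each tribe can deviate jointly. In particular, arbitrary collusion leaves the worst-case inefficiency of these games unchanged. We also determine their Price of Collusion.

For every class of non-decreasing convex latencies whose Price of Anarchy is finite and greater than one, we show that uncoordinated tribalism is strictly worse than selfishness. This persists when any fixed fraction of a tribe below one half can coordinate. For these classes we also give a necessary and sufficient condition for full collusion to be harmless. Our main tool is a version of smoothness in which a random part of each tribe deviates.

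## 1 Introduction

The Price of Anarchy describes a society of individuals who act alone and care only about themselves. The users of a real network often belong to fleets, firms or communities. They care about the costs of their group, and some of them can act together. We would like to know whether guarantees proved for selfish players survive this.

There are reasons to expect that they do not. Han, Soloviev and Wang [HSW19] showed that concern for one's tribe, without any coordination, raises the Price of Anarchy of atomic linear congestion games from $5/2$ to $4$. They asked for general conditions under which tribalism is worse than selfishness. Nor is coordination an obvious remedy, since an organised tribe is also better at exploiting outsiders. When traffic is infinitely divisible, collusion raises the Price of Anarchy for linear latencies from $4/3$ to $3/2$ [CCS09, RS15].

For atomic players with polynomial latencies, we find that coordination repairs all of the worst-case damage, and that the amount needed is exactly a majority. To see where this threshold comes from, consider a player who contemplates moving onto a resource used by a tribemate. If he stays, she counts the delay she causes him and is more reluctant than a selfish player. If he leaves at the same time, she finds the resource emptier and is more eager by the same amount. The effects cancel when he moves with probability one half. Most of the work lies in showing that no larger configuration upsets this balance.

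We then turn to general convex latencies, for which we answer the question of [HSW19]: tribalism is worse than selfishness whenever the Price of Anarchy of the class is neither one nor infinite.

## 2 Main results

### 2.1 Definition of coordination

We consider finite games $(N,(\Sigma_i),(c_i))$ with non-negative costs. For $T\subseteq N$, write $c_T=\sum_{i\in T}c_i$. The social cost is $C=c_N$. As in [HSW19], the players are partitioned into *tribes*, and the members of a tribe $T$ minimise $c_T$.

**Definition 2.1.** A *coordination rule* is an integer function $r$ with $1\le r(n)\le n$ for all $n\ge1$. A profile $\mathbf s$ is an *$r$-equilibrium* if
$$c_T(\mathbf s)\le c_T(\mathbf s'_S;\mathbf s_{-S})$$
for every tribe $T$, every $S\subseteq T$ with $|S|\le r(|T|)$, and every choice of strategies $\mathbf s'_S$.

**Definition 2.2.** For a class of games $\mathcal G$, $\mathrm{PoT}_r(\mathcal G)$ is the supremum of $C(\mathbf s)/\min C$ over all games in $\mathcal G$, all partitions into tribes and all $r$-equilibria $\mathbf s$. We set $0/0=1$.

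The rule $r\equiv1$ gives the Price of Tribalism of [HSW19], which we write $\mathrm{PoT}_1$. The rule $r(n)=n$ gives their coordinated Price of Tribalism, which we write $\mathrm{PoT}_{\rm all}$. The latter is the Price of Anarchy under collusion in the model of [HTW06]. Since tribes may be singletons,
$$\mathrm{PoA}\le\mathrm{PoT}_{\rm all}\le\mathrm{PoT}_r\le\mathrm{PoT}_1 .$$

### 2.2 Impact of coordination on known games

In a *congestion game*, a strategy is a set of resources. Each of the $x$ users of a resource with latency $\ell$ pays $\ell(x)$ for it. Players are unweighted throughout.

For a set $\mathcal L$ of functions $\{0,1,\dots\}\to[0,\infty)$, let $\mathcal C(\mathcal L)$ be the class of congestion games whose latencies are non-negative combinations of members of $\mathcal L$. Let $\mathcal P_d=\mathcal C(\{1,x,\dots,x^d\})$.

Let $\Phi_d$ be the positive root of $(u+1)^d=u^{d+1}$, and put
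$$k=\lfloor\Phi_d\rfloor,\qquad m=k+1,\qquad \mu_d=\frac{(m+1)^d-m^d}{m^{d+1}-k^{d+1}},\qquad \lambda_d=m^d-\mu_dk^{d+1}.$$
Then $k\ge1$, $k^{d+1}\le m^d$ and $(m+1)^d<m^{d+1}$, so $0<\mu_d<1$. By construction,
$$(x+1)^d=\lambda_d+\mu_dx^{d+1}\qquad\text{for }x\in\{k,m\}.\tag{1}$$
Aland et al. [ADG+11] proved that
$$\mathrm{PoA}(\mathcal P_d)=\gamma_d:=\frac{\lambda_d}{1-\mu_d}\le\Phi_d^{d+1}.$$
This is the only result from the game theory literature on which our proofs rely.

**Theorem 2.3 (majority law).** *For every integer $d\ge1$ and every coordination rule $r$,*
$$\mathrm{PoT}_r(\mathcal P_d)=\mathrm{PoA}(\mathcal P_d)\quad\Longleftrightarrow\quad r(n)>n/2\ \text{ for all }n.$$
*In particular, $\mathrm{PoT}_{\rm all}(\mathcal P_d)=\gamma_d$. Moreover:*

*(a) With $q_r=\inf_{n\ge2}\frac{r(n)-1}{n-1}$, we have $\mathrm{PoT}_r(\mathcal P_1)=\max\{5/2,\ 4-3q_r\}$.*

*(b) If $r$ is fixed and $r(n)\le n/2$ for some $n$, then $\mathrm{PoT}_r(\mathcal P_d)\ge e^{\Omega(d/\log d)}\gamma_d$ as $d\to\infty$.*

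| Degree | PoA | PoT without majorities | PoT with majorities or full collusion | Earlier bound for full collusion |
|---|---|---|---|---|
| 1 | $5/2$ | $4-3q_r$ | $5/2$ | $2.618$ |
| 2 | $9.583$ | strictly above PoA | $9.583$ | $9.909$ |
| 3 | $41.54$ | strictly above PoA | $41.54$ | $47.82$ |
| $d$ | $\gamma_d$ | at least $e^{\Omega(d/\log d)}\gamma_d$ | $\gamma_d$ | $\Phi_d^{d+1}$ |

The harm done by minorities is not specific to polynomials.

**Theorem 2.4.** *Let $\mathcal L$ consist of non-decreasing convex functions, and suppose that $\gamma=\mathrm{PoA}(\mathcal C(\mathcal L))$ satisfies $1<\gamma<\infty$.*

*(a) If $\liminf_n r(n)/n<1/2$, then $\mathrm{PoT}_r(\mathcal C(\mathcal L))>\gamma$. In particular, $\mathrm{PoT}_1(\mathcal C(\mathcal L))>\gamma$.*

*(b) $\mathrm{PoT}_{\rm all}(\mathcal C(\mathcal L))=\gamma$ if and only if there are $\mu\in[0,1)$ and $\lambda=(1-\mu)\gamma$ such that*
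$$y\,\mathbb E\,\ell\big(x+1+\mathrm{Bin}(y-1,\tfrac12)\big)\le\lambda\,y\ell(y)+\mu\,x\ell(x)\tag{2}$$
*for all $\ell\in\mathcal L$ and all integers $x\ge0$, $y\ge1$.*

Condition (2) can fail, for example for $\ell(x)=\max\{x,10\}$.

Theorem 2.4 rests on a characterisation that applies beyond congestion games. Let $\Gamma$ be a set of finite games with non-negative costs. We call them *interactions* and call their players *roles*. A game in the class $\mathcal S(\Gamma)$ consists of finitely many copies of interactions with non-negative weights, where the roles of each copy are filled by distinct players. Each player has an arbitrary finite set of strategies, each of which specifies an action in every role she fills. She pays the weighted sum of the costs of these roles.

Congestion games arise when an interaction is a single resource that each role may use or not. Polymatrix games arise from interactions with two roles. In Definition 4.1 we introduce *$\gamma$-certificates*, which are smoothness proofs in which every member of a tribe deviates independently with probability $p$, mixed over $p\in[0,1]$.

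**Theorem 2.5.** *Suppose that in some interaction of $\Gamma$, some role can change its own cost by changing its action.*

*(a) $\mathrm{PoT}_{\rm all}(\mathcal S(\Gamma))$ is the least $\gamma\ge1$ for which a $\gamma$-certificate exists.*

*(b) If $\liminf_n r(n)/n=0$, then $\mathrm{PoT}_r(\mathcal S(\Gamma))=\mathrm{PoT}_1(\mathcal S(\Gamma))$. This is the least $\gamma\ge1$ with a $\gamma$-certificate supported on $\{0\}$.*

*In both cases the value is infinite if there is no such $\gamma$.*

Finally, Theorem 2.3 compares the worst cases of a class, and collusion can still harm an individual game. The *Price of Collusion* [HTW06] measures this. It is the supremum of the ratio between the costs of the worst fully coordinated equilibrium and the worst selfish pure equilibrium of the same game.

**Theorem 2.6.** *For every $d\ge1$, the Price of Collusion of $\mathcal P_d$ is exactly $\gamma_d$. The same holds for the atomic routing games in $\mathcal P_d$.*

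## 3 Background

The bound of $5/2$ for selfish players is due to [AAE05, CK05]. Roughgarden [Rou15] showed that smoothness determines the selfish Price of Anarchy for every class of non-decreasing latencies. Altruism towards all players raises the linear bound to $3$ [CKK+10, CKKS11], and altruism along an arbitrary social graph raises it to $17/3$ [BCFG13]. The value $4$ of [HSW19] is the case $q_r=0$ of Theorem 2.3(a).

Coalitions that minimise their total cost were studied by Hayrapetyan, Tardos and Wexler [HTW06], who bounded the Price of Collusion by two in certain symmetric load balancing games. Fotakis et al. [FKS06] studied the existence of equilibria among coalitions, and their quality on parallel links. For splittable flow, tight bounds follow from the local smoothness of Roughgarden and Schoppmann [RS15].

The closest result for unsplittable players is due to Harks [Har07]. His upper bounds for coalitions with polynomial latencies coincide with the Price of Anarchy of *weighted* congestion games, which is $\Phi_d^{d+1}$. To our knowledge, no better bound was known for unweighted players. The usual argument, which moves a whole tribe to the optimum, cannot give one. It requires $y(x+y)^d\le\lambda y^{d+1}+\mu x^{d+1}$ for all $x,y$, and letting $x/y\to\Phi_d$ forces $\lambda/(1-\mu)\ge\Phi_d^{d+1}$.

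Several of our techniques have precedents. Duality is used to obtain tight bounds in [Bil18, CPM19]. Averaging over all coalitions of a given size appears in [JU17]. Ferguson et al. [FPPM23, FPPM24] combine such averaging with linear programming and symmetrised examples to analyse $k$-strong equilibria of common-interest games, which in our terms have a single tribe. Section 4.1 adapts this method to competing tribes of unbounded size. The trees in Section 4.4 follow [CFK+11, GS07].

## 4 Examples

### 4.1 Sums of interactions

We first record what a single interaction sees of two profiles and a partition.

**Definition 4.1.** A *pattern* $\theta$ consists of an interaction in $\Gamma$, two of its action profiles $\sigma,\sigma^*$, and a partition of its roles into *blocks*. Put $A_\theta=C(\sigma)$ and $B_\theta=C(\sigma^*)$, and define the polynomial
$$D_\theta(p)=\sum_{\text{blocks }T}\ \sum_{\emptyset\ne S\subseteq T}p^{|S|-1}(1-p)^{|T\setminus S|}\big(c_T(\sigma^*_S;\sigma_{-S})-c_T(\sigma)\big).$$
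A *$\gamma$-certificate* is a finite non-negative measure $\nu$ on $[0,1]$ such that
$$A_\theta+\int D_\theta\,d\nu\le\gamma B_\theta\qquad\text{for every pattern }\theta.$$

Thus $pD_\theta(p)$ adds up, over the blocks, the expected change in a block's cost when each of its own members switches independently with probability $p$.

For tribes of finite size we need sampling without replacement. If $n$ is at least the largest block size and $1\le j\le n$, define $D_\theta^{n,j}$ by the same sum with the coefficients
$$\frac{(j-1)_{|S|-1}\,(n-j)_{|T\setminus S|}}{(n-1)_{|T|-1}},$$
where $(a)_b$ is the falling factorial. For fixed $\theta$, we have $D^{n,j}_\theta=D_\theta(j/n)+O(1/n)$ uniformly in $j$.

**Lemma 4.2.** *Let finitely many patterns, with blocks of size at most $n$, have weights $w_\theta\ge0$. Suppose that $\sum_\theta w_\theta D^{n,j}_\theta\ge0$ for $1\le j\le r(n)$. Then some game in $\mathcal S(\Gamma)$, with tribes of size $n$, has an $r$-equilibrium of cost $\sum w_\theta A_\theta$ and a profile of cost $\sum w_\theta B_\theta$.*

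*Proof.* Take $M$ tribes of size $n$, where $M$ is the largest number of blocks in any of the patterns. A *placement* of $\theta$ is an injection of its roles into the players under which two roles land in the same tribe exactly when they share a block. Create one copy of the interaction for each placement, and divide the weight $w_\theta$ equally among these copies.

Each player has two strategies: follow $\sigma$ in all her roles, or follow $\sigma^*$ in all of them. The two unanimous profiles have the stated costs.

Starting from the first, let $j$ members of one tribe switch. Under a uniformly random placement, a block $T$ lands in this tribe with probability $1/M$. Given this, its switching roles are exactly $S$ with probability $(j)_{|S|}(n-j)_{|T\setminus S|}/(n)_{|T|}$. The tribe's cost therefore changes by $\frac{j}{nM}\sum w_\theta D_\theta^{n,j}$, which is non-negative for $j\le r(n)$. ∎

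**Lemma 4.3.** *Let $\Gamma$ be as in Theorem 2.5 and let $\rho=\liminf_n r(n)/n$. If $\mathrm{PoT}_r(\mathcal S(\Gamma))\le\gamma<\infty$, then there is a $\gamma$-certificate supported on $[0,\rho]$.*

*Proof.* By assumption there is a pattern $\theta_0$ with singleton blocks in which just one role changes its action, and thereby raises its own cost. Then $D_{\theta_0}$ is a positive constant, so the constraint for $\theta_0$ bounds the mass of $\nu$. The measures on $[0,\rho]$ satisfying it form a weakly compact set, and every other constraint is closed. If there is no certificate, some finite set $\Theta\ni\theta_0$ of constraints is therefore already infeasible.

The vector $(\gamma B_\theta-A_\theta)_{\theta\in\Theta}$ then lies outside the convex cone
$$\Big\{\big(\textstyle\int D_\theta\,d\nu+v_\theta\big)_{\theta\in\Theta}:\ \nu\ge0\text{ on }[0,\rho],\ v\ge0\Big\}.$$
This cone is closed, again because the $\theta_0$-coordinate bounds the mass of $\nu$. A separating hyperplane gives weights $w_\theta\ge0$ with
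$$\sum w_\theta A_\theta>\gamma\sum w_\theta B_\theta\qquad\text{and}\qquad\sum w_\theta D_\theta(p)\ge0\ \text{ on }[0,\rho].$$

Increase $w_{\theta_0}$ slightly. The first inequality survives, and the second sum becomes bounded away from zero on $[0,\rho']$ for some $\rho'>\rho$. Lemma 4.2 now applies to any sufficiently large $n$ with $r(n)\le\rho'n$. It gives $\mathrm{PoT}_r>\gamma$, a contradiction. ∎

*Proof of Theorem 2.5.* An equilibrium $\mathbf s$, an optimum $\mathbf s^*$ and the tribes induce a pattern $\theta_e$ on every copy $e$ of an interaction. Let $w_e$ be the weight of this copy.

If $\mathbf s$ is fully coordinated, no random deviation helps a tribe. Hence $\sum_ew_eD_{\theta_e}(p)\ge0$ on $(0,1]$, and by continuity at $0$. If $\mathbf s$ is only stable against unilateral deviations, the inequality still holds at $p=0$, where it is the sum of the unilateral equilibrium conditions.

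In either case, summing the constraints of a certificate with the appropriate support gives $C(\mathbf s)\le\gamma C(\mathbf s^*)$. The converses are Lemma 4.3 with $\rho=1$ and $\rho=0$, together with $\mathrm{PoT}_r\le\mathrm{PoT}_1$. ∎

### 4.2 Polynomial congestion games

We fix some notation for this subsection and the next. Given profiles $\mathbf s,\mathbf s^*$, consider a resource with latency $\ell$, load $x$ in $\mathbf s$ and load $y$ in $\mathbf s^*$. A player is a *leaver* if she uses it only in $\mathbf s$, a *joiner* if she uses it only in $\mathbf s^*$, and a *stayer* if she uses it in both.

Let tribe $T$ have $a$ leavers, $b$ joiners and $z$ stayers, and put $x_T=a+z$ and $y_T=b+z$. Suppose that a set $S\subseteq T$ containing $V$ leavers and $W$ joiners switches to $\mathbf s^*$, and put $\Delta=W-V$. The tribe's cost on this resource changes by
$$\Delta\,\ell(x)+(x_T+\Delta)\big(\ell(x+\Delta)-\ell(x)\big),\tag{3}$$
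where $x_T+\Delta\ge0$.

If $S$ contains each member with probability $p$ and each pair with probability $pq$, then
$$\mathbb E\Delta=p(y_T-x_T),\qquad \mathbb E\Delta^2=p\big((1-q)(a+b)+q(b-a)^2\big).$$
Since $a+b\le x_T+y_T$, it follows that
$$\tfrac1p\,\mathbb E[(x_T+\Delta)\Delta]\le y_T+q\,y_T(y_T-1)+(1-2q)\,x_Ty_T-(1-q)\,x_T(x_T-1),\tag{4}$$
with equality when $z=0$. For a uniformly random set of $j$ out of $n\ge2$ members, $q=\frac{j-1}{n-1}$. For independent sampling, $q=p$.

*Proof (lower bounds of Theorem 2.3).* Suppose that $r(n)\le n/2$, so that
$$\beta=1-2\,\frac{r(n)-1}{n-1}\in(0,1].$$
For $x\ge1$, let $\theta_x$ be the pattern with the monomial latency of degree $d$, $x$ leavers and one joiner. The joiner shares a block with one leaver, and the other leavers are singletons. Then $A_{\theta_x}=x^{d+1}$ and $B_{\theta_x}=1$.

The pair's cost changes by $2(x+1)^d-x^d$ if only the joiner moves, by $-x^d$ if only the leaver moves, and by $0$ if both do. Hence for $j\le r(n)$,
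$$\begin{aligned}D^{n,j}_{\theta_x}&=2\,\frac{n-j}{n-1}\big((x+1)^d-x^d\big)-(x-1)x^d\\&\ge\big[(x+1)^d-x^{d+1}\big]+\beta\big((x+1)^d-x^d\big).\end{aligned}\tag{5}$$

Give $\theta_k$ the weight $w_k=m^{d+1}-(m+1)^d>0$ and $\theta_m$ the weight $w_m=m^d-k^{d+1}\ge0$. The terms in square brackets then cancel. By (1), this means that $\sum w_xx^{d+1}/\sum w_x=\gamma_d$.

The remaining terms in (5) have a positive weighted sum, so we can increase $w_m$ slightly and still apply Lemma 4.2. This strictly increases the weighted mean of $k^{d+1}$ and $m^{d+1}$. Thus $\mathrm{PoT}_r(\mathcal P_d)>\gamma_d$.

For (a), let $d=1$. The right side of (5) is $1+\beta$ at $x=1$ and $\beta-1$ at $x=2$. With the weights $w_1=1-\beta$ and $w_2=1+\beta$, Lemma 4.2 gives the ratio
$$\frac{5+3\beta}2=4-3\,\frac{r(n)-1}{n-1}.$$
Now take the supremum over $n$.

For (b), write $\Phi=\Phi_d$, and note that $\Phi\to\infty$ and $\Phi\le d+1$. Let $\varepsilon=\ln(1+\beta)/(2\ln\Phi)$ and $x=\lfloor(1+\varepsilon)\Phi\rfloor$. Bernoulli's inequality and $(1+1/\Phi)^d=\Phi$ give, for large $d$,
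$$(1+\beta)(1+1/x)^d\ge(1+\beta)\Phi^{1/(1+\varepsilon)}\ge(1+\beta)\Phi^{1-\varepsilon}=\sqrt{1+\beta}\,\Phi\ge x+\beta .$$
So the right side of (5) is non-negative, and Lemma 4.2 applies to $\theta_x$ alone. For large $d$ it gives the ratio
$$x^{d+1}\ge(1+\varepsilon/2)^{d+1}\Phi^{d+1}\ge e^{\Omega(d/\log d)}\gamma_d .\qquad∎$$

For the upper bound, we let a *random majority* of each tribe deviate. If $|T|$ is even, first add a dummy member who uses no resources. The tribe now has $2h-1$ members, where $h=\lfloor|T|/2\rfloor+1$. Let $S$ be a uniformly random set of $h$ of them.

Each member lies in $S$ with probability $p_T=h/(2h-1)$. Given that she does, any other member lies in $S$ with probability exactly $1/2$.

**Lemma 4.4.** *Let $\ell$ be non-decreasing and convex, and let $E_T$ be the expectation of (3) under a random majority of $T$. Then*
$$\sum_T\frac{E_T}{p_T}\le\frac{y+1}2\,\ell(x+y)+\frac{y-1}2\,\ell(x)-x\ell(x).$$

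*Proof.* Write $t_+=\max\{t,0\}$. The main step is the inequality
$$\mathbb E[(a-V)\Delta_+]\le\mathbb E[W\min\{V,W\}].\tag{6}$$
Summing over all pairs of a leaver $i$ and a joiner $j$ in $T$, its two sides can be written as
$$\sum_{i,j}\mathbb E\big[\mathbf 1_{j\in S,\,i\notin S}\,(1-V/W)_+\big]\qquad\text{and}\qquad\sum_{i,j}\mathbb E\big[\mathbf 1_{j\in S,\,i\in S}\,\min\{1,W/V\}\big].$$

Fix $i$ and $j$. Both events have probability $p_T/2$. Draw $S$ conditioned on the first event, and replace a uniformly random member of $S\setminus\{j\}$ by $i$. The result is distributed as $S$ conditioned on the second event. Its counts satisfy $W'\ge\max\{1,W-1\}$ and $1\le V'\le V+1$. It suffices to check that $(1-V/W)_+\le\min\{1,W'/V'\}$:

- If $V\ge W$, the left side is $0$.
- If $V=W-1$, the left side is $1/W$, while $W'\ge1$ and $V'\le W$.
- If $V\le W-2$, then $V'\le W'$ and the right side is $1$.

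This proves (6). Now $x_T+\Delta=z+(a-V)+W$ and $W\Delta_+=W^2-W\min\{V,W\}$, so
$$\mathbb E[(x_T+\Delta)\Delta_+]\le z\,\mathbb EW+\mathbb EW^2=p_T\left(zb+\binom{b+1}2\right)\le p_T\binom{y_T+1}2 .$$

Let $y\ge1$. Since $\Delta\le y$, monotonicity and convexity give
$$\ell(x+\Delta)-\ell(x)\le\Delta_+\,\frac{\ell(x+y)-\ell(x)}y.$$
Substitute this into (3) and use $\sum_T\binom{y_T+1}2\le\binom{y+1}2$. We obtain
$$\sum_T\frac{E_T}{p_T}\le(y-x)\ell(x)+\frac{y+1}2\big(\ell(x+y)-\ell(x)\big),$$
which is the claim. If $y=0$, then $\Delta\le0$, so (3) is at most $\Delta\ell(x)$ and the sum is at most $-x\ell(x)$, as required. ∎

For $y=1$, this bound is exactly the one for selfish players. For $y\ge2$ it is larger, but the selfish constants still cover it. The following lemma is proved in Appendix A.

**Lemma 4.5.** *For all integers $x,y\ge0$ and $0\le t\le d$,*
$$\frac{y+1}2(x+y)^t+\frac{y-1}2x^t\le\lambda_d\,y^{t+1}+\mu_d\,x^{t+1}.$$

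*Proof (upper bounds of Theorem 2.3).* Summing Lemmas 4.4 and 4.5 over resources and monomials shows that, for any profiles $\mathbf s,\mathbf s^*$,
$$\sum_T\frac1{p_T}\,\mathbb E\big[c_T(\mathbf s^*_S;\mathbf s_{-S})-c_T(\mathbf s)\big]\le\lambda_dC(\mathbf s^*)-(1-\mu_d)C(\mathbf s).\tag{7}$$
If $r(n)>n/2$ for all $n$, a random majority contains at most $r(|T|)$ real players. The left side of (7) is then non-negative at an $r$-equilibrium, so $C(\mathbf s)\le\gamma_dC(\mathbf s^*)$.

The majority condition is equivalent to $q_r\ge1/2$. It remains to prove the upper bound in (a) when $q:=q_r<1/2$. Put $\beta=1-2q$.

For a tribe of size $n\ge2$, take the equilibrium conditions for uniformly random sets of sizes $1$ and $r(n)$, each divided by its value of $p$. The right side of (4) is affine in its parameter, so some convex combination of the two conditions has parameter exactly $q$. For a singleton tribe, $a+b=(b-a)^2$, so (4) holds with any parameter in $[0,1]$.

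Since $q\le1/2$ and $1-q\ge\beta$, the right side of (4) is at most
$$\binom{y_T+1}2+\beta\,x_T(y_T+1-x_T)\le(1+\beta)\binom{y_T+1}2 .$$
By (3) and Lemma 4.5 with $d=1$, a resource with latency $\ell(x)=x$ contributes at most
$$xy-x^2+(1+\beta)\binom{y+1}2\le\left(\tfrac53+\beta\right)y^2-\tfrac23x^2$$
to the sum of the equilibrium conditions. A resource with latency $1$ contributes $y-x\le(\frac53+\beta)y-\frac23x$. Hence
$$C(\mathbf s)\le\tfrac32\left(\tfrac53+\beta\right)C(\mathbf s^*)=(4-3q)\,C(\mathbf s^*).\qquad∎$$

Inequality (7) holds at every profile, and each tribe's deviation depends only on its own strategies and on $\mathbf s^*$. Taking expectations therefore extends the bound $\gamma_d$ to the mixed and correlated equilibria of the game whose players are the fully coordinated tribes.

### 4.3 Convex congestion games

Let $\mathcal L$ and $\gamma$ be as in Theorem 2.4. Since $\gamma>1$, some latency is positive at a positive load, so Theorem 2.5 and Lemma 4.3 apply. We show that a certificate matching the selfish bound must, on average, move at least half of each tribe.

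**Lemma 4.6.** *Every $\gamma$-certificate $\nu$ for $\mathcal C(\mathcal L)$ has mass $\kappa\ge1$ and mean $\frac1\kappa\int p\,d\nu\ge\frac12$.*

*Proof.* For $\ell\in\mathcal L$ and integers $x,y\ge0$, put
$$A=x\ell(x),\qquad B=y\ell(y),\qquad D=y\ell(x+1)-x\ell(x),\qquad R=\gamma B-A-\kappa D.$$
The pattern with $x$ leavers and $y$ joiners, all singletons, shows that $R\ge0$. Taking $y=0$ and $A>0$ gives $\kappa\ge1$. Taking $y=x\ge1$ gives $\kappa\ell(x+1)\le(\gamma+\kappa-1)\ell(x)$, and hence
$$\ell(x+1)\le\gamma\,\ell(x)\qquad(x\ge1).\tag{8}$$

Suppose that the mean is $\frac12-\varepsilon$ with $\varepsilon>0$. Let $x\ge y\ge1$ and $\delta=\ell(x+1)-\ell(x)$. Modify the pattern by merging all the joiners and $a=\lceil\varepsilon y\rceil$ of the leavers into one block. Convexity gives $\ell(x+\Delta)-\ell(x)\ge\delta\Delta$. By (3) and the equality case of (4),
$$D_\theta(p)\ge D+\delta a\big((1-2p)y-(a-1)\big).$$
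Integrating, and using $a-1<\varepsilon y\le a$, gives $\int D_\theta\,d\nu\ge\kappa(D+\varepsilon^2y^2\delta)$. Therefore
$$R\ge\varepsilon^2y^2\delta\qquad(x\ge y\ge1).\tag{9}$$

We show that this much slack is incompatible with $\gamma$ being the selfish Price of Anarchy. Fix $Q>\gamma^2/(\gamma-1)$. For all $\ell$, $x$ and $y$,
$$A+D-B=y\big(\ell(x+1)-\ell(y)\big)\le\frac Q{\varepsilon^2}R+\frac\gamma QA.\tag{10}$$
There are three cases:

- If $y=0$ or $x<y$, the left side is at most $0$.
- If $1\le y\le x\le Qy$, it is at most $y(x+1-y)\delta\le Qy^2\delta$ by convexity, and (9) applies.
- If $x>Qy$, it is at most $y\ell(x+1)\le\gamma A/Q$ by (8).

Now let $\mathbf s$ be a selfish equilibrium of a game in $\mathcal C(\mathcal L)$, and let $\mathbf s^*$ be optimal. Sum (10) over the resources and the components of their latencies. By the Nash conditions and monotonicity, the terms $D$ have a non-negative sum. Hence
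$$C(\mathbf s)-C(\mathbf s^*)\le\frac Q{\varepsilon^2}\big(\gamma C(\mathbf s^*)-C(\mathbf s)\big)+\frac\gamma QC(\mathbf s).$$
Along a sequence of games with $C(\mathbf s)/C(\mathbf s^*)\to\gamma$, this gives $\gamma-1\le\gamma^2/Q$, contrary to the choice of $Q$. ∎

*Proof of Theorem 2.4(a).* If $\mathrm{PoT}_r\le\gamma$, Lemma 4.3 gives a $\gamma$-certificate supported on $[0,\rho]$ with $\rho<1/2$. This contradicts Lemma 4.6. ∎

*Proof of Theorem 2.4(b) (necessity).* If $\mathrm{PoT}_{\rm all}=\gamma$, there is a $\gamma$-certificate $\nu$, of mass $\kappa$. Take the pattern with $x$ singleton leavers and one block of $y$ joiners. Here
$$D_\theta(p)=y\,\mathbb E\,\ell\big(x+1+\mathrm{Bin}(y-1,p)\big)-x\ell(x).$$
This is non-decreasing and convex in $p$, because its first two derivatives are non-negative combinations of first and second differences of $\ell$. Jensen's inequality and Lemma 4.6 give $\int D_\theta\,d\nu\ge\kappa D_\theta(\frac12)$. The constraint for $\theta$ now yields (2) with $\lambda=\gamma/\kappa$ and $\mu=1-1/\kappa$. ∎

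*Proof of Theorem 2.4(b) (sufficiency).* We show that at $p=1/2$, the pattern just used is the worst among all patterns with loads $x$ and $y$.

Put $f(i)=\ell(x+i)-\ell(x)$ for $i\ge0$ and $f(i)=0$ for $i<0$. Then (3) is at most $\Delta\ell(x)+(x_T+\Delta)f(\Delta)$. Moreover $f$ is non-decreasing, and so is $f(i)/i$ for $i\ge1$.

Within a block, $V\sim\mathrm{Bin}(a,\frac12)$ and $W\sim\mathrm{Bin}(b,\frac12)$ are independent. The identity $(a-v)\binom av=(v+1)\binom a{v+1}$ gives
$$\mathbb E[(a-V)f(W-V)]=\mathbb E[Vf(W-V+1)].$$
We also have
$$Vf(W-V+1)+Wf(W-V)\le Wf(W).$$
This is immediate if $V=0$ or $V>W$. Otherwise the left side is at most $(W^2-V^2+V)f(W)/W$.

Let $U\sim\mathrm{Bin}(z,\frac12)$ be independent of $W$. The last two displays give the first inequality in
$$\mathbb E[(x_T+\Delta)f(\Delta)]\le\mathbb E[(z+W)f(W)]=\mathbb E[(2U+W)f(W)]\le\mathbb E[(U+W)f(U+W)].$$
The second holds because $f(0)=0$ and, for $W\ge1$, $f(U+W)\ge\frac{U+W}Wf(W)$.

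Now $U+W\sim\mathrm{Bin}(y_T,\frac12)$, and $i\mapsto if(i)$ is superadditive on the non-negative integers. Summing over the blocks, with $Y\sim\mathrm{Bin}(y,\frac12)$, we get
$$D_\theta(\tfrac12)\le(y-x)\ell(x)+2\,\mathbb E[Yf(Y)]=2\,\mathbb E[Y\ell(x+Y)]-x\ell(x).$$
The term $2\,\mathbb E[Y\ell(x+Y)]$ is the left side of (2) when $y\ge1$, and is zero when $y=0$. So if (2) holds, a point mass of $1/(1-\mu)$ at $1/2$ is a $\gamma$-certificate. ∎

**Example 4.7.** Let $\mathcal L=\{\ell\}$ with $\ell(x)=\max\{x,10\}$. Twenty players on two parallel links with latencies $\ell$ and $2\ell$ have an equilibrium of cost $400$ and a profile of cost $300$, so $\gamma\ge4/3$. On the other hand,
$$y\ell(x+1)\le\tfrac{11}{10}\,y\ell(x)\le\tfrac{11}{10}\big(y\ell(y)+\tfrac14x\ell(x)\big),$$
so summing the Nash conditions gives $\gamma\le44/29<8/5$.

Condition (2) at $(x,y)=(0,1)$ and $(20,10)$ requires $\lambda\ge1$ and $\lambda+4\mu\ge5/2$. These force $\lambda/(1-\mu)\ge8/5$. Hence (2) fails, and collusion strictly worsens the worst case of this class.

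### 4.4 Atomic routing games

The upper bound in Theorem 2.6 follows from Theorem 2.3, since a selfish equilibrium costs at least as much as the optimum. For the lower bound, we perturb a bad selfish example so that its equilibrium survives only under collusion.

*Proof (lower bound of Theorem 2.6).* Fix a large integer $H$. Take a rooted tree in which every node of layer $i\ge0$ has $x_i$ children, where
$$(x_0,x_1,\dots)=(\underbrace{m,\dots,m}_{H},\underbrace{k,\dots,k}_{H},k-1,k-2,\dots,0).$$
A node of layer $i$ is a resource with latency $w_ix^d$, where $w_0=1$ and
$$w_{i+1}(x_{i+1}+1)^d=w_ix_i^d .$$
Note that $w_{i+1}\le w_i$. Each edge of the tree is a player, who uses either its upper or its lower endpoint.

To obtain a routing game, represent each node by an arc. Give each player her own source, with *connectors* to the tails of her two arcs, and her own sink, reached from their heads at no cost. The upper connector has latency $(2^{d+1}-1)\varepsilon x^d$ and the lower one has latency $\varepsilon x^d$. Each player forms a tribe with a *companion*, whose only path is her lower connector.

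A tribe pays $2^{d+1}\varepsilon$ on its connectors whichever way the player goes. When everybody goes up, the recurrence makes each player indifferent between her two nodes. This profile is therefore a fully coordinated equilibrium.

The selfish game, in contrast, has a unique equilibrium, in which everybody goes down. This follows by induction from the leaves. Once the players below her have gone down, a player pays $w_{i+1}+2^d\varepsilon$ for going down. Going up costs at least $w_i+(2^{d+1}-1)\varepsilon$, which is strictly more.

Let $\varepsilon\to0$, and let $\omega_i$ be $w_i$ times the number of nodes in layer $i$. Then $\omega_{i+1}(x_{i+1}+1)^d=\omega_ix_i^{d+1}$, and the two social costs tend to
$$C_{\rm up}=\sum_{i\ge0}\omega_ix_i^{d+1}=\sum_{i\ge1}\omega_i(x_i+1)^d,\qquad C_{\rm down}=\sum_{i\ge1}\omega_i .$$

The sequence $\omega_i$ increases over the first $H$ layers and is non-increasing over the next $H$. Over the last $k$ layers it changes by factors depending only on $d$. So for the root and the last $k$ layers, $\omega_i=O(C_{\rm down}/H)$.

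Applying (1) to all other layers gives
$$C_{\rm up}=\lambda_dC_{\rm down}+\mu_dC_{\rm up}+O(C_{\rm down}/H).$$
Hence $C_{\rm up}/C_{\rm down}\to\gamma_d$ as $H\to\infty$. ∎

## 5 Conclusions

In unweighted polynomial congestion games, the additional worst-case cost of tribalism comes entirely from tribes that cannot mobilise a majority. Once they can, the selfish guarantee holds exactly, although collusion can still move an individual game from a nearly optimal equilibrium to one that is nearly as bad as this guarantee permits. For every class of non-decreasing convex latencies with a finite Price of Anarchy above one, coordination by a fixed fraction below one half is insufficient.

Several questions remain. Our lower bounds for minorities use general strategy sets, and we do not know whether routing games attain them under every rule. Our upper bound does not cover coarse correlated equilibria, because the deviation retains part of the tribe's current strategy. It would also be interesting to find the threshold for weighted players, and to apply Theorem 2.5 to other families of interactions.

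## A Missing proofs

### A.1 About polynomial congestion games

*Proof of Lemma 4.5.* Write $\lambda=\lambda_d$ and $\mu=\mu_d$. For real $u\ge0$, let $F(u)=(u+1)^d-\mu u^{d+1}$. Then
$$F'(u)=d(u+1)^{d-1}\big(1-\eta(u)\big),\qquad \eta(u)=\frac{\mu(d+1)}d\cdot\frac{u^d}{(u+1)^{d-1}}.$$
The function $\eta$ is increasing and convex, with $\eta'(u)/\eta(u)=\frac{u+d}{u(u+1)}$. So $F$ first increases and then decreases. By (1), $F(k)=F(m)=\lambda$. It follows that $F\le\lambda$ outside $(k,m)$, and in particular at every integer. Also $\lambda\ge F(0)=1$.

We bound the excess of $F$ inside $(k,m)$, with the aim of showing that
$$\tfrac34(u+1)^d+\tfrac14u^d\le\lambda+\mu u^{d+1}\qquad\text{for all real }u\ge0.\tag{11}$$

*Step 1: $\eta(m)\le5/3$.* Let $L=d\ln(1+1/m)$. Since $(m+1)^d<m^{d+1}$, we have $e^L<m$, and so $d\le(m+1)L<(m+1)\ln m$. As $m\ge2$,
$$\frac{\eta'(m)}{\eta(m)}=\frac{m+d}{m(m+1)}\le\frac1{m+1}+\frac{\ln m}m\le\frac13+\frac1e<\frac45 .$$

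The equality $F(k)=F(m)$ says that $\eta$ has average $1$ on $[k,m]$ with respect to the non-decreasing weight $(u+1)^{d-1}$. By Chebyshev's integral inequality, its unweighted average is at most $1$. Since $\eta$ lies above its tangent at $m$, this average is at least $\eta(m)-\frac12\eta'(m)\ge\frac35\eta(m)$. Hence $\eta(m)\le5/3$.

*Step 2: the excess.* For $u\in[k,m]$, regard $F$ as a function of $Z=(u+1)^d\in[m^d,(m+1)^d]$. Then $dF/dZ=1-\eta$, and
$$-Z\,\frac{d^2F}{dZ^2}=\frac{(u+1)\eta'(u)}d\le K:=\eta(m)\,\frac{m+d}{md}.$$
Thus $F+KZ\ln Z$ is convex in $Z$. Since $(m+d)\ln(1+1/m)\le1+L$, we also have
$$KL\le\eta(m)\,\frac{1+L}m\le\tfrac53(1+L)e^{-L}.$$

Let $X$ be the random variable with values $m^d$ and $(m+1)^d$ and mean $Z$, and let $\psi(s)=\ln\mathbb EX^s$. Jensen's inequality gives
$$F(u)-\lambda\le K\big(\mathbb E[X\ln X]-Z\ln Z\big)=KZ\big(\psi'(1)-\psi(1)\big)=KZ\int_0^1s\,\psi''(s)\,ds .$$
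As in the proof of Hoeffding's lemma, $\psi''(s)$ is the variance of $\ln X$ under a tilted distribution. The two values of $\ln X$ differ by $L$, so $\psi''\le L^2/4$. Therefore
$$F(u)-\lambda\le\frac{KL^2}8Z\le\frac18\cdot\frac53L(1+L)e^{-L}Z\le\frac14(1-e^{-L})Z .$$
The last step uses $e^L-1\ge L+L^2/2+L^3/6$ and
$$2\left(L+\tfrac{L^2}2+\tfrac{L^3}6\right)-\tfrac53L(1+L)=\tfrac13L(1-L)^2\ge0 .$$

Finally, $u\le m$ implies $u^d\le e^{-L}Z$. So $F(u)-\lambda\le\frac14\big((u+1)^d-u^d\big)$, which is (11) on $[k,m]$. Elsewhere (11) follows from $F\le\lambda$.

*Step 3: conclusion.* If $y=0$, the left side of the lemma is zero. Otherwise put $u=x/y$. Let $\xi$ equal $u+1$ with probability $\frac{y+1}{2y}$, and $u$ otherwise. Then
$$\mathbb E\xi^d\le\lambda+\mu u^{d+1}.$$
For $y=1$, this holds because $u$ is an integer. For $y\ge2$, it follows from (11), since $\frac{y+1}{2y}\le\frac34$.

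Let $\zeta=\max\{1,(\mathbb E\xi^d)^{1/d}\}$. Then $\zeta\ge u$, and $\zeta^d\le\lambda+\mu u^{d+1}$ because $\lambda\ge1$. For $0\le t\le d$, the power mean inequality gives
$$\mathbb E\xi^t\le\zeta^t\le\lambda\zeta^{t-d}+\mu u^{t+1}(u/\zeta)^{d-t}\le\lambda+\mu u^{t+1}.$$
Multiplying by $y^{t+1}$ proves the lemma. ∎
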